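# The Trade-off between Negative and Positive Transfer: Lower Bounds and an Optimal Prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a source and a target share $j$ of their $d$ parameters, the Bayesian mixture strategy of Wu, Manton, Aickelin and Zhu learns the common parameters from the source almost for free. If the sharing fails, the same strategy suffers severe negative transfer. We determine how much of the gain survives when the worst-case harm is limited. For every regular parametric family and every predictor that avoids negative transfer, the common parameters still cost at least $\kappa_j/(2n)$ in excess logarithmic loss after $n$ target samples, however large the source is. The constant $\kappa_j$ is best possible, and for large $j$
$$\kappa_j=(2/e)^{j/2}\exp\Big\{-(1+o(1))\sqrt{\tfrac38\, j\log j}\Big\}.$$
We obtain the corresponding formula for every fixed level of tolerated harm. In the Gaussian location family, the mixture strategy with a single power-law prior respects the tolerance at all sample sizes and attains the optimal constant within a factor $1+O(j^{-1/2}\log j)$. Online bounds follow. As a by-product, we find the least risk at a point that a minimax estimator of a high-dimensional normal mean can have.

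**Key Words:** Transfer learning, Negative Transfer, Mixture Strategy, Stein Effect

## 1 Introduction

Transfer learning uses data from a source domain to improve prediction in a target domain. The improvement rests on a belief about how the domains are related, and a wrong belief can make the source harmful. A guarantee for a transfer algorithm should therefore state both the gain when the belief is right and the loss when it is wrong.

Wu et al. (2021) study these two effects for Bayesian mixtures under logarithmic loss. Suppose there are $m\asymp n^p$ source samples and $n$ target samples, and the prior correctly ties together $j$ of the $d$ parameters. Their Theorem 8 gives the excess risk
$$\mathcal R_I\asymp \frac{d-j}{n}+\frac{j}{n\vee n^p}.\tag{1}$$
If the prior excludes the true target parameter, their Propositions 1 and 2 describe a non-vanishing risk and a linear regret.

One may hope that a better prior, or a non-Bayesian predictor, keeps (1) and is never much worse than learning from the target alone. We show that this is impossible for $j=d$ and $p>1$, and we find the exact leading constant that can be kept in general. We also show that, in the Gaussian family with many common parameters, the mixture strategy with the right prior is essentially the best of all predictors.

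### 1.1 Related Work

**Negative Transfer.** With a known bound on the distance between the domains, negative transfer can be avoided in linear models (Zhang et al., 2022). Without such knowledge, several sources can force a cost of adaptation (Hanneke and Kpotufe, 2022; Chakraborty and Maity, 2026). For one source, Chakraborty and Maity show that adaptation is possible up to logarithmic factors. Our question lies below that resolution, since a constant factor already separates positive from negative transfer.

**Doing Well at a Point.** Hodges and Lehmann (1952) proposed minimizing a Bayes risk under a bound on the maximum risk, and we use their device of mixing the favoured prior with an unfavourable one. Bickel (1983, 1984) studied the risk at a point or on a submodel in fixed dimension. Berger (1982) treated the multivariate problem through Stein's unbiased risk estimate. The reduction from two samples to one normal mean appears in Green and Strawderman (1991) and Armstrong et al. (2023), and Hansen (2016) develops shrinkage in regular models.

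Classical tools leave an exponential gap for the least risk at the origin of a minimax estimator in dimension $j$. The two-point method of Brown and Low (1996) gives the lower bound $e^{-j}$. The positive-part James–Stein rule with constant $2(j-2)$, which is minimax by Baranchik (1970), gives the upper bound $(2/e)^{j/2}$. Both hold up to polynomial factors. We know of no sharper bounds, and we show that neither is tight.

**Shrinkage Priors.** Komaki (2001) proved that the harmonic prior $|\mu|^{2-j}$ improves on the flat prior for prediction. George et al. (2006) linked logarithmic and quadratic risk by an identity that we use. Minimaxity under more singular priors is studied by Maruyama (1998) and Maruyama and Matsuda (2023, 2024). For the priors $|\mu|^{\eta-j}$, their sufficient conditions require $\eta$ to stay bounded away from zero as $j$ grows. We locate the true threshold, which is exponentially small.

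### 1.2 Contributions

- We prove a lower bound for all predictors in all regular families, at every level of tolerated negative transfer (Theorem 1). The Gaussian location family attains it in every dimension.
- We give an exact finite-sample risk formula for the mixture strategy with a power-law prior (Theorem 2), and derive online bounds (Corollary 1).
- Our main result (Theorem 3) evaluates the optimal constant up to a polynomial factor, and shows that the power-law priors attain it within a factor tending to one.

Section 2 formulates the problem, Section 3 presents the results, Section 4 concludes, and Section 5 contains the proofs.

## 2 Problem Formulation

Logarithms are natural, $|\cdot|$ is the Euclidean norm, and $\bar\Phi$ is the standard normal upper tail.

**Instantaneous Transfer Learning.** We observe independent i.i.d. samples $D_s^m$ from $P_{\theta_s}$ and $D_t^n$ from $P_{\theta_t}$, where $\theta_s,\theta_t\in\Lambda\subseteq\mathbb R^d$. A predictor returns any distribution $Q$ on the sample space. Its excess risk under logarithmic loss is
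$$\mathcal R_I(n,m)=\mathbb E_{\theta_s,\theta_t}\,D_{\rm KL}\big(P_{\theta_t}\,\|\,Q(\cdot\mid D_s^m,D_t^n)\big).$$
Fix $1\le j\le d$, and write $\theta^c$ for the first $j$ coordinates of $\theta$. A pair $(\theta_s,\theta_t)$ is *shared* if $\theta_s^c=\theta_t^c$. The learner suspects that the pair is shared but does not know it.

**Assumption 1 (Regularity).** The family is differentiable in quadratic mean at an interior point $\theta_0$ of $\Lambda$, with nonsingular Fisher information.

This covers the Bernoulli and logistic examples of Wu et al. Our benchmarks come from the Gaussian family $P_\theta=N(\theta,I_d)$. There the target-only mixture with a flat prior is minimax, and has constant risk
$$\mathcal R^0_n=\frac d2\log\Big(1+\frac1n\Big).$$
On shared pairs, the flat mixture that ties the common parameters improves on this by
$$\Delta_{n,m}=\frac j2\log\frac{1+1/n}{1+1/(n+m)}.$$
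If $m/(m+n)\to\rho$, then $2n\mathcal R_n^0\to d$ and $2n\Delta_{n,m}\to\rho j$.

**Definition 1 (Safe Transfer).** Let $A\ge1$, and let $m/(m+n)\to\rho\in(0,1]$ as $n\to\infty$. A sequence of predictors is *$A$-safe* on $U\subseteq\Lambda$ if
$$\limsup_{n\to\infty}\ \sup_{\theta_s,\theta_t\in U}2n\,\mathcal R_I\le d+(A-1)\rho j .$$

Thus the harm is at most $A-1$ times the gain at stake. The case $A=1$ forbids negative transfer to first order.

**Online Transfer Learning.** For the Gaussian family we also consider the regret $\mathcal R_O=\sum_{k=1}^{n-1}\mathcal R_I(k,m)$. The first target sample is not scored, because the parameter space is unbounded. A strategy is *$A$-safe at every step* if
$$\mathcal R_I(k,m)\le\mathcal R^0_k+(A-1)\Delta_{k,m}\quad\text{for all }k\ge1\text{ and all }\theta_s,\theta_t\in\mathbb R^d .$$

## 3 Main Results

### 3.1 A Lower Bound for All Predictors

For $X\sim N(\mu,I_j)$, write $R(\mu,\psi)=\mathbb E|\psi(X)-\mu|^2$. For $0<\eta\le j$, let $\psi_\eta$ be the posterior mean under the prior $|\mu|^{\eta-j}$. Define
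$$\kappa_j(A)=\inf\Big\{R(0,\psi):\sup_\mu R(\mu,\psi)\le Aj\Big\},\qquad
\eta_j(A)=\inf\Big\{\eta:\sup_\mu R(\mu,\psi_\eta)\le Aj\Big\}.$$

**Proposition 1.** We have $R(0,\psi_\eta)=\eta$. Both infima are attained, and
$$e^{-Aj-3}/(Aj)\le\kappa_j(A)\le\eta_j(A)\le j .$$

**Theorem 1 (Lower Bound).** Under Assumption 1, every sequence of predictors that is $A$-safe on a neighbourhood $U$ of $\theta_0$ satisfies
$$\liminf_{n\to\infty}\ \sup_{\text{shared pairs in }U^2}2n\,\mathcal R_I\ \ge\ (d-j)+(1-\rho)j+\rho\,\kappa_j(A).$$

**Remark 1.** The first two terms correspond to those of (1), and the third is the cost of safety. It is positive for every finite $A$, so for $j=d$ and $p>1$ the rate $d/n^p$ is lost. In dimensions one and two $X$ is admissible (Stein, 1956), so $\kappa_j(1)=j$ and no first-order gain can be guaranteed.

### 3.2 A Safe Mixture Strategy

In the Gaussian family, consider the mixture strategy with prior
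$$\omega_\eta(\theta_s,\theta_t)=|\theta_t^c-\theta_s^c|^{\,\eta-j}.$$
This prior is positive everywhere and does not depend on $m$ or $n$. Its mass is infinite, but its posterior is a probability distribution whenever $m,n\ge1$.

**Theorem 2 (Attainability).** Let $P_\theta=N(\theta,I_d)$, $\gamma=\theta_t^c-\theta_s^c$ and $v_n=1/n+1/m$.

(a) For all $m,n\ge1$, the mixture strategy with prior $\omega_\eta$ has
$$\mathcal R_I=\mathcal R_n^0+\int_{v_{n+1}}^{v_n}\frac{R(\gamma/\sqrt v,\psi_\eta)-j}{2v}\,dv .\tag{2}$$
On shared pairs this equals $\mathcal R_n^0-(1-\eta/j)\Delta_{n,m}$. For $\eta=\eta_j(A)$ the strategy is $A$-safe at every step.

(b) For every $j$ and $A$, some $A$-safe sequence of predictors attains equality in Theorem 1.

**Corollary 1 (Online Regret).** In the Gaussian family, put
$$\mathcal B(x)=\frac{d-j+x}{2}\log n+\frac{j-x}{2}\log\frac{n+m}{1+m}.$$
Every strategy that is $A$-safe at every step has
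$$\sup_{\text{shared pairs}}\mathcal R_O\ge\mathcal B(\kappa_j(A))-o(\log n),$$
uniformly in $m$. The mixture with $\eta=\eta_j(A)$ has $\mathcal R_O=\mathcal B(\eta_j(A))$ on every shared pair.

**Remark 2.** For $m\asymp n^p$, safety adds $\frac12\kappa_j(A)\min(p,1)\log n$ to the regret of the tied mixture. It matters that every step is protected. If only cumulative regret is of interest, averaging the tied and target-only joint predictive distributions comes within $\log2$ of both.

### 3.3 The Optimal Constant

For fixed $A\ge1$, put
$$\sigma=\sqrt{2+4A},\qquad B=\frac{A^2\sqrt j}{(1+A)\sigma},\qquad s_j=\min_{u\ge0}\{u+B\bar\Phi(u)\}.$$
For large $j$ the minimizer is $u_B=\sqrt{\log(B^2/2\pi)}$, and $s_j=\sqrt{\log j}+O(1/\sqrt{\log j})$.

**Theorem 3 (Optimal Constant and Optimal Prior).** For fixed $A\ge1$, as $j\to\infty$,
$$\log\kappa_j(A)=-\frac j2\big(A-\log(1+A)\big)-\frac{A\sigma}{2(1+A)}\,s_j\sqrt j+O(\log j),\tag{3}$$
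and
$$1\le\frac{\eta_j(A)}{\kappa_j(A)}\le1+O\Big(\frac{\log j}{\sqrt j}\Big).\tag{4}$$

**Remark 3.** Take $A=1$ and $j=d$. Without negative transfer, an unlimited source that matches the target perfectly raises the effective sample size from $n$ to at most
$$\frac{nd}{\kappa_d(1)}=n\,(e/2)^{d/2}\exp\Big\{(1+o(1))\sqrt{\tfrac38\,d\log d}\Big\},$$
and the Gaussian family attains this. The positive-part James–Stein rule of Section 1.1 misses the last factor, which is larger than any power of $d$. The mixture strategy loses only a factor $1+o(1)$.

## 4 Conclusion

A limit on negative transfer caps the value of a source at a multiple of the target sample size. This multiple grows exponentially with the number of common parameters. In the Gaussian family, one family of priors is asymptotically optimal at every fixed tolerance. Our lower bound holds for all regular families, while attainability is proved only for the Gaussian one. Theorem 3 is asymptotic in $j$ and does not evaluate the constants in small dimensions.

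## 5 Proofs

### 5.1 Proof of Proposition 1

Let $W=|X|^2$. Integration in polar coordinates shows that $\int|\mu|^{\eta-j}e^{\mu\cdot x-|\mu|^2/2}d\mu$ is proportional to $L(|x|^2)$, where
$$L(w)=\sum_{k\ge0}\frac{(\eta/2)_k}{(j/2)_k}\frac{(w/2)^k}{k!}$$
and $(a)_k$ is the rising factorial. Hence $\psi_\eta(x)=g(|x|^2)x$ with $g=2L'/L$.

Also $L(w)=\mathbb Ee^{wY/2}$ for $Y\sim{\rm Beta}(\eta/2,(j-\eta)/2)$, with $Y=1$ if $\eta=j$. So $g$ is nondecreasing with values in $[0,1]$, and $G(w):=wg(w)^2$ is nondecreasing and at most $w$.

The series satisfies $4wL''+2jL'=2wL'+\eta L$. Equivalently, $\operatorname{div}\psi_\eta+|\psi_\eta|^2=x\cdot\psi_\eta+\eta$. Stein's identity then gives $\mu\cdot\mathbb E\psi_\eta=\mathbb E|\psi_\eta|^2-\eta$, and therefore
$$R(\mu,\psi_\eta)=|\mu|^2+2\eta-\mathbb E_\mu G(W).\tag{5}$$
At $\mu=0$ the left side is $\mathbb E_0G(W)$, so $R(0,\psi_\eta)=\eta$. Since $\psi_j(x)=x$, we get $\kappa_j(A)\le\eta_j(A)\le j$.

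For the lower bound we use the two-point argument of Brown and Low (1996). Let $\sup_\mu R(\mu,\psi)\le Aj$, and take $|\mu|=\sqrt{Aj}+1/\sqrt{Aj}$. By Jensen's and the Cauchy–Schwarz inequalities,
$$1/(Aj)\le|\mathbb E_\mu\psi|^2\le R(0,\psi)e^{|\mu|^2}\le R(0,\psi)e^{Aj+3}.$$
Thus $\eta_j(A)>0$. It is attained because (5) is continuous in $\eta$.

Finally, we record a compactness property.

**(C)** If $\sup_\mu R(\mu,\psi^{(i)})\le Aj+o(1)$ and $R(0,\psi^{(i)})\le x+o(1)$, then some $\psi$ satisfies both bounds without the $o(1)$ terms.

Indeed, the sequence is bounded in $L^2(N(0,I_j))$. By weak compactness and Mazur's lemma, suitable convex combinations of its tails converge almost everywhere. Convexity of the risk and Fatou's lemma give (C). In particular, $\kappa_j(A)$ is attained. ∎

### 5.2 Proof of Theorem 1

After a linear change of parameter that preserves the set of shared pairs, the Fisher information at $\theta_0$ is $I_d$. Let $\ell$ be the limit inferior in the theorem, and pass to a subsequence attaining it. Put $\rho_n=m/(m+n)$. For $u,\mu\in\mathbb R^d$, consider
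$$\theta_t=\theta_0+\frac{\sqrt{1-\rho_n}\,u+\sqrt{\rho_n}\,\mu}{\sqrt n},\qquad
\theta_s=\theta_0+\frac{\sqrt{\rho_n}\,u-\sqrt{1-\rho_n}\,\mu}{\sqrt m}.$$
Then $\theta_t-\theta_s=\sqrt{1/n+1/m}\,\mu$, so the pair is shared exactly when $\mu^c=0$.

By local asymptotic normality (van der Vaart, 1998, Theorem 7.2), the log-likelihood ratio against $u=\mu=0$ is $(u,\mu)\cdot Y_n-|(u,\mu)|^2/2+o_P(1)$, where $Y_n\Rightarrow N(0,I_{2d})$. Write $h=\sqrt{1-\rho}\,u+\sqrt\rho\,\mu$.

*Step 1: from a predictor to an estimator.* Fix $\varepsilon>0$. Truncating the score and multiplying it by a matrix close to $I_d$ gives a bounded $\mathbb R^d$-valued function $f$ with two properties: $\mathbb E_{\theta_0}ff^\top\preceq(1+\varepsilon)I_d$, and $\theta\mapsto\mathbb E_\theta f$ has derivative $I_d$ at $\theta_0$. Set
$$T_n=\sqrt n\Big(\int f\,dQ-\mathbb E_{\theta_0}f\Big),\qquad h_n=\sqrt n\,(\mathbb E_{\theta_t}f-\mathbb E_{\theta_0}f)\to h .$$
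The inequality $x\log x-x+1\ge\frac{3(x-1)^2}{2(x+2)}$, familiar from the proof of Pinsker's inequality, combines with Cauchy–Schwarz to give, for each unit vector $e$,
$$\Big(\int e\cdot f\,d(P-Q)\Big)^2\le2D_{\rm KL}(P\|Q)\int(e\cdot f)^2\,d\,\frac{P+2Q}3 .$$
Take $P=P_{\theta_t}$. By safety and Markov's inequality, $D_{\rm KL}(P\|Q)\le n^{-1/2}$ with probability tending to one. On that event both $P$ and $Q$ are within $o(1)$ of $P_{\theta_0}$ in total variation. Hence, on that event and for large $n$,
$$|T_n-h_n|^2\le(1+2\varepsilon)\,2n\,D_{\rm KL}(P\|Q).\tag{6}$$

In particular $(T_n,Y_n)$ is tight under $u=\mu=0$, and we pass to a weakly convergent subsequence. By Le Cam's third lemma (van der Vaart, 1998, Theorem 6.6), it converges under every $(u,\mu)$ to a limit $(T,(V,X))$. Here $(V,X)\sim N((u,\mu),I_{2d})$, and the law of $T$ given $(V,X)$ does not depend on $(u,\mu)$. By (6) and the portmanteau theorem,
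$$\mathbb E|T-h|^2\le(1+2\varepsilon)\times\begin{cases}d+(A-1)\rho j&\text{for all }(u,\mu),\\ \ell&\text{if }\mu^c=0.\end{cases}\tag{7}$$

*Step 2: removing the other parameters.* Fix $\mu^c$ and $\tau\in(0,1)$. Give all other coordinates of $(u,\mu)$ independent $N(0,\tau/(1-\tau))$ priors. Each then has posterior variance $\tau$, and $\mathbb E[u^c\mid V,X,T]=\tau V^c$. The prior average of $\mathbb E|T-h|^2$ is therefore at least
$$\tau(d-j)+\tau(1-\rho)j+\mathbb E\big|T^c-\sqrt{1-\rho}\,\tau V^c-\sqrt\rho\,\mu^c\big|^2\ \ge\ \tau(d-\rho j)+\rho R(\mu^c,\psi).$$
Here $\psi(X^c)=\rho^{-1/2}\,\mathbb E[T^c\mid X^c]$ does not depend on $\mu^c$, and the last step is Jensen's inequality.

Combine this with (7), let $\varepsilon\to0$ and $\tau\to1$, and apply (C). We obtain $\rho\kappa_j(A)\le\ell-(d-\rho j)$. ∎

### 5.3 Proof of Theorem 2

(a) Let $M(x;v)=\mathbb E|x+\sqrt v\,\xi|^{\eta-j}$ with $\xi\sim N(0,I_j)$. Let $\bar Z_s,\bar Z_t$ be the sample means, and put $\hat\gamma=\bar Z_t^c-\bar Z_s^c\sim N(\gamma,v_nI_j)$. The marginal density of the data under $\omega_\eta$ is the flat-prior marginal multiplied by $M(\hat\gamma;v_n)$. The predictor is a ratio of consecutive marginals, so
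$$\mathcal R_I=\mathcal R_n^0+F(v_n)-F(v_{n+1}),\qquad F(v)=\mathbb E\log M(\gamma+\sqrt v\,\xi;v).$$
George et al. (2006, Lemma 3 and Equation (25)) show that $2F'(1)=R(\gamma,\psi_\eta)-j$. Since the prior is homogeneous, rescaling gives $2vF'(v)=R(\gamma/\sqrt v,\psi_\eta)-j$. This proves (2). The other claims follow from Proposition 1 and $\frac j2\log(v_n/v_{n+1})=\Delta_{n,m}$.

(b) Let $\psi$ attain $\kappa_j(A)$. Let $\hat\theta$ agree with $\bar Z_t$ outside the first $j$ coordinates, and put
$$\hat\theta^c=(\bar Z_t^c-\rho_n\hat\gamma)+\rho_n\sqrt{v_n}\,\psi(\hat\gamma/\sqrt{v_n}).$$
The bracket is independent of $\hat\gamma$, with mean $\theta_t^c-\rho_n\gamma$ and covariance $I_j/(n+m)$. Since $\rho_n^2v_n=\rho_n/n$, we get $n\mathbb E|\hat\theta-\theta_t|^2=d+\rho_n(R(\gamma/\sqrt{v_n},\psi)-j)$. The predictor $N(\hat\theta,(1+1/n)I_d)$ therefore has
$$\mathcal R_I=\mathcal R_n^0+\frac{\rho_n\big(R(\gamma/\sqrt{v_n},\psi)-j\big)}{2(n+1)},$$
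which gives both safety and equality. ∎

### 5.4 Proof of Corollary 1

The formula for the mixture follows by summing Theorem 2(a).

For the lower bound, let $C_N$ be the set of shared pairs with all coordinates in $[-N,N]$. Let $\bar{\mathcal R}(k,m)$ be the average of $\mathcal R_I(k,m)$ over $C_{N+1}$. Form a new predictor as follows: translate the two samples by a point of $C_N$, predict, translate back, and average the result uniformly over $C_N$. By convexity this predictor is safe, and its risk on $C_1$ is at most $(1+1/N)^{2d-j}\bar{\mathcal R}(k,m)$.

Apply Theorem 1 along subsequences on which $m/(m+k)$ converges. It yields
$$(1+1/N)^{2d-j}\,2k\,\bar{\mathcal R}(k,m)\ge d-\frac m{m+k}\big(j-\kappa_j(A)\big)-o(1)$$
as $k\to\infty$, uniformly in $m$ and in the strategy. If the limiting ratio is zero, first supply extra source samples that the predictor ignores, making the ratio an arbitrarily small $\rho>0$. Now divide by $2k$, sum over $k<n$, and let $N\to\infty$. ∎

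### 5.5 Proof of Theorem 3

The estimator $\psi_\eta$ turns out to be nearly zero until $W$ reaches a threshold, and close to the James–Stein rule afterwards. Lemma 1 locates the threshold, and Lemma 2 finds how far it can safely be raised. Lemma 3 shows that when $\psi_\eta$ violates the risk constraint, no estimator that respects the constraint does appreciably better at the origin.

Throughout, $j$ is large, and $c$, $C$ and the implied constants depend only on $A$. Put
$$\delta=\sqrt{(\log j)/j},\qquad w_0=3j/2,\qquad \bar w=(1+A)j,\qquad K=L-1,\qquad \alpha=2K'/K .$$
Then $g=\alpha K/(1+K)$.

**Lemma 1.** Uniformly in $0<\eta\le1$ and $w\ge w_0$,
$$w\alpha(w)=w-j+\eta+O(j/w).\tag{8}$$
For $0\le s\le2\sqrt{\log j}$, put $w_*=\bar w+s\sigma\sqrt j$. There is a unique $\eta(s)\in(0,1)$ for which $K(w_*)=1$. It is continuous and strictly decreasing in $s$, and
$$\log\eta(s)=-\frac j2\big(A-\log(1+A)\big)-\frac{A\sigma}{2(1+A)}s\sqrt j+O(\log j).\tag{9}$$

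*Proof.* Write $a=\eta/2$, $b=j/2$ and $z=w/2$. Let $p_k$, $k\ge1$, be the terms of the series for $K$ divided by $K$. Then $w\alpha=2\sum kp_k$. For $k\ge2$,
$$zp_{k-1}=p_k\Big(k+b-a+\frac{(b-a)(1-a)}{k-1+a}\Big).$$
Summing gives $\sum kp_k=z-b+a+O\big(b\sum p_k/k\big)$.

For $k\le z/6$ we have $(k+1)p_{k+1}/(kp_k)\ge z/(b+k)\ge6/5$, because $b\le2z/3$. Hence $p_k\le z(5/6)^{\lfloor z/12\rfloor}$ for $k\le z/12$. So $\sum p_k/k=O(1/z)$, which proves (8).

Next take $z=(1+A)b$. We have $a/k\le(a)_k/k!\le a$. The sequence $z^k/(b)_k$ is largest at $k=Ab+O(1)$, and at least halves at each step beyond $k=2z$. Stirling's formula therefore gives
$$\log K(\bar w)=\log\eta+b\big(A-\log(1+A)\big)+O(\log j).$$
On $[\bar w,w_*]$, (8) gives $(\log K)'=\frac A{2(1+A)}+O(\delta)$. Integrating adds $\frac{A\sigma}{2(1+A)}s\sqrt j+O(\log j)$. Since $K$ is continuous and strictly increasing in both $\eta$ and $w$, the remaining claims follow. ∎

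From now on $\eta=\eta(s)$ with $0\le s\le2\sqrt{\log j}$. By (8), $1/4\le\alpha\le1$ on $[w_0,\infty)$. Writing $y=w-w_*$, we get
$$K\ge e^{y/8}\quad(w\ge w_*),\qquad g\le K\le e^{-|y|/8}\quad(w_0\le w\le w_*).\tag{10}$$
Together with (8), this gives
$$G(w)=w-2j+2\eta+\frac{j^2}{w}+O\Big(\frac jw+we^{-y/8}\Big)\qquad(w\ge w_*).\tag{11}$$

Call $\mu$ *violating* if $R(\mu,\psi_\eta)>Aj$.

**Lemma 2.** Every violating $\mu$ satisfies $Aj-1\le|\mu|^2\le w_*-j$. For a suitable $C$, put $s_\pm=s_j\pm Cj^{-1/2}\log j$. Then no $\mu$ is violating if $s=s_-$, and some $\mu$ is violating if $s=s_+$.

*Proof.* The $k$th cumulant of $W$ is $2^{k-1}(k-1)!\,(j+k|\mu|^2)$. For $k\ge3$, the standardized cumulant is thus at most $k!\,(j/2)^{-(k-2)/2}$. Bernstein's inequality and the cumulant form of Cramér's theorem (Saulis and Statulevičius, 1991, Chapter 2) give, uniformly in $\mu$,
$$\mathbb P(|W-\mathbb EW|\ge x)\le2\exp\{-c\min(x^2/\mathbb EW,\,x)\},\tag{12}$$
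$$\mathbb P\big(W\ge\mathbb EW+x\sqrt{\operatorname{Var}W}\big)=\bar\Phi(x)\Big(1+O\Big(\frac{1+|x|^3}{\sqrt j}\Big)\Big),\qquad-1\le x\le3\sqrt{\log j}.\tag{13}$$

Write $|\mu|^2=Aj+t$, so that $\mathbb EW=\bar w+t$ and $\operatorname{Var}W=\sigma^2j+4t$. By (5),
$$\Gamma:=Aj-R(\mu,\psi_\eta)=\mathbb EG(W)-t-2\eta .$$
We consider four ranges of $t$.

*(i) $t\le-1$.* Here $\Gamma\ge1-2\eta>0$.

*(ii) $s\sigma\sqrt j\le t\le j/5$.* Here $\mathbb EW\ge w_*$, so $\mathbb P(W\ge w_*+40)\ge1/2-o(1)$ by (13). By (8), (10) and $A^2/(1+A)\ge1/2$, we have $G(w_*+40)\ge0.49j$. Thus $\mathbb EG(W)\ge0.24j$ and $\Gamma>0$.

*(iii) $t\ge j/5$.* By (5), $j-R(\mu,\psi_\eta)=\mathbb EH(W)$, where $H(w)=G(w)-w+2j-2\eta$. Put $w_1=\bar w+j/10$ and $\nu=\mathbb EW$. By (11), $H(w)\ge j^2/(2w)$ for $w\ge w_1$, while $H\ge-w_1$ below $w_1$. By (12), $\mathbb P(W<w_1)\le2e^{-c\nu}$. Markov's inequality gives $\mathbb P(W>2\nu)\le1/2$. Hence
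$$\Gamma\ge\mathbb EH(W)\ge\frac{j^2}{12\nu}-2w_1e^{-c\nu}>0 .$$
Cases (i)–(iii) prove the first assertion.

*(iv) $-1\le t\le s\sigma\sqrt j$.* Write $t=(s-u)\sigma\sqrt j$, so that $0\le u\le s+1$. Put $w_\pm=w_*\pm8\log j$ and $w_2=w_*+C\sqrt{j\log j}$. By monotonicity,
$$G(w_+)\mathbb P(W\ge w_+)\le\mathbb EG(W)\le G(w_-)+G(w_2)\mathbb P(W\ge w_-)+\mathbb E[W;W>w_2].$$
For large $C$, the first and last terms on the right are $O(1)$, by (10) and (12). By (11), both $G(w_+)$ and $G(w_2)$ equal $\frac{A^2j}{1+A}(1+O(\delta))$.

The standardized values of $w_\pm$ are $u+O(j^{-1/2}\log j)$. By (13), both probabilities are therefore $\bar\Phi(u)(1+O(\varepsilon))$, where $\varepsilon=j^{-1/2}(\log j)^{3/2}$. It follows that
$$\frac{\Gamma}{\sigma\sqrt j}=u+(1+O(\varepsilon))B\bar\Phi(u)-s+O(j^{-1/2}).\tag{14}$$

The derivative in $B$ of $\min_{u\ge0}\{u+B\bar\Phi(u)\}$ is $\bar\Phi(u_B)\le1/(Bu_B)$. Multiplying $B$ by $1+O(\varepsilon)$ thus changes the minimum by $O(j^{-1/2}\log j)$. So the right side of (14) is always at least $s_j-s-O(j^{-1/2}\log j)$. At $u=u_B$, which is in range when $s=s_+$, it is at most $s_j-s+O(j^{-1/2}\log j)$. ∎

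**Lemma 3.** If some $\mu$ is violating for $\eta=\eta(s)$, then $\kappa_j(A)\ge(1-Cj^{-1/2}\log j)\,\eta$.

*Proof.* Let $r=|\mu|$. Let $S(|x|^2)$ be the average of $e^{\mu'\cdot x-r^2/2}$ over the sphere $|\mu'|=r$. Put
$$\lambda=1/S(w_*),\qquad \beta=2S'/S,\qquad g_*=\beta\,\frac{\lambda S}{1+\lambda S}.$$
Then $g_*(|x|^2)x$ is the Bayes rule for the prior with unit mass at the origin and mass $\lambda$ spread uniformly over the sphere.

Under this prior, an estimator attaining $\kappa_j(A)$ has integrated risk at most $\kappa_j(A)+\lambda Aj$. The risk of $\psi_\eta$ is radial, so its integrated risk is at least $\eta+\lambda Aj$. It exceeds the minimal integrated risk by exactly
$$E=\int_0^\infty w\,(g-g_*)^2\,(1+\lambda S)\,\chi(w)\,dw,$$
where $\chi$ is the $\chi^2_j$ density. Therefore $\kappa_j(A)\ge\eta-E$.

Since $(\log\chi)'=\frac12\big(\frac{j-2}w-1\big)\ge-\frac12$ and $g(w_*)\ge1/8$, we have
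$$\eta=\int_0^\infty G\chi\ge\int_{w_*}^{w_*+1}G\chi\ge c\,j\,\chi(w_*).$$
It thus suffices to prove
$$E\le C\sqrt j\,(\log j)\,\chi(w_*).\tag{15}$$

*Properties of $\beta$.* The product formula for Bessel functions gives $S(w)=e^{-r^2/2}\prod_k(1+r^2w/\zeta_k^2)$, where $\zeta_k$ are the positive zeros of $J_{j/2-1}$. So $\beta$ decreases and $w\beta$ increases; that is, $-\beta\le w\beta'\le0$. The Laplacian of $S(|x|^2)$ is $r^2S(|x|^2)$, which means $2w\beta'+w\beta^2+j\beta=r^2$. Hence
$$w\beta^2+(j-2)\beta\le r^2\le w\beta^2+j\beta .$$
By Lemma 2, $r^2=Aj(1+O(\delta))$ and $r^2\le w_*-(j-2)$. It follows that $\beta\le C$ everywhere, that $|\beta'|\le C/j$ on $[w_0,\infty)$, and that
$$\beta(w_*)=\frac A{1+A}+O(\delta),\qquad\beta(w_*)\le1-\frac{j-2}{w_*}.\tag{16}$$

Put $h(y)=\delta+|y|/j$. Using (8) and $K(w_*)=\lambda S(w_*)=1$, we get for $w\ge w_0$
$$|\alpha-\beta|\le Ch(y),\qquad|\log K-\log\lambda S|\le C|y|\,h(y).\tag{17}$$
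We shall also use that the derivative of $x\mapsto e^x/(1+e^x)$ is at most $e^{-|x|}$.

*The range $w\ge w_*$.* For $y\le j$ we have $\beta(w)\ge\beta(w_*)w_*/w\ge1/4$. Thus both $\log K$ and $\log\lambda S$ are at least $y/8$, and (17) gives $|g-g_*|\le Ch(y)$. The same bound holds for $y>j$, because $g,g_*\in[0,1]$.

By (16) and the monotonicity of $\beta$,
$$(\log(S\chi))'=\frac12\Big(\beta-1+\frac{j-2}w\Big)\le-\frac{j-2}2\Big(\frac1{w_*}-\frac1w\Big)\le-c\min(y/j,1).$$
Since $1+\lambda S\le2\lambda S$, this range contributes to $E$ at most
$$C\chi(w_*)\int_0^\infty(j+y)\,h(y)^2\,e^{-c\min(y^2/j,\,y)}\,dy\le C\sqrt j\,(\log j)\,\chi(w_*).$$

*The range $w_0\le w\le w_*$.* By (8), $(\log(K\chi))'=O(1/j)$, so $K\chi\le C\chi(w_*)$. Also $\beta(w)\ge\beta(w_*)\ge\alpha(w)-C\delta$, so $\lambda S\le Ke^{C\delta|y|}$. With (10), these give
$$\max(K,\lambda S)^2\,\chi(w)\le C\chi(w_*)e^{-|y|/9}.\tag{18}$$
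By (17), $|g-g_*|\le C\delta(1+|y|)^2\max(K,\lambda S)$. Since $1+\lambda S\le2$, this range contributes at most $Cj\delta^2\chi(w_*)=C(\log j)\chi(w_*)$.

*The range $w\le w_0$.* Here $g\le g(w_0)\le K(w_0)$ and $g_*\le C\lambda S(w_0)$. Apply (18) at $w_0$, where $|y|\ge j/2$. This gives
$$(g-g_*)^2\le C\chi(w_*)e^{-j/18}/\chi(w_0).$$
By Stirling's formula, $\log\chi(w_0)=-\frac j2\big(\frac12-\log\frac32\big)+O(\log j)\ge-j/20$. This range therefore contributes at most $Cje^{-j/180}\chi(w_*)$.

Adding the three contributions proves (15). ∎

*Completion of the proof.* Proposition 1 and Lemmas 2 and 3 give
$$\tfrac12\,\eta(s_+)\le\kappa_j(A)\le\eta_j(A)\le\eta(s_-).$$
Substituting (9) proves (3).

By (9) we also have $\frac12\eta(s_+)>\eta(2\sqrt{\log j})$. Hence $\eta_j(A)=\eta(s_0)$ for some $s_0\in[s_-,2\sqrt{\log j})$. For every $s$ slightly larger than $s_0$, the definition of $\eta_j(A)$ provides a violating point. Applying Lemma 3 and letting $s\downarrow s_0$ proves (4). ∎

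## References

Armstrong, T. B., Kline, P. and Sun, L. (2023). Adapting to misspecification. arXiv:2305.14265.

Baranchik, A. J. (1970). A family of minimax estimators of the mean of a multivariate normal distribution. *Ann. Math. Statist.* 41.

Berger, J. O. (1982). Bayesian robustness and the Stein effect. *J. Amer. Statist. Assoc.* 77.

Bickel, P. J. (1983). Minimax estimation of the mean of a normal distribution subject to doing well at a point. In *Recent Advances in Statistics*. Academic Press.

Bickel, P. J. (1984). Parametric robustness: small biases can be worthwhile. *Ann. Statist.* 12.

Brown, L. D. and Low, M. G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. *Ann. Statist.* 24.

Chakraborty, A. and Maity, S. (2026). The statistical cost of adaptation in multi-source transfer learning. arXiv:2605.09471.

George, E. I., Liang, F. and Xu, X. (2006). Improved minimax predictive densities under Kullback–Leibler loss. *Ann. Statist.* 34.

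Green, E. J. and Strawderman, W. E. (1991). A James–Stein type estimator for combining unbiased and possibly biased estimators. *J. Amer. Statist. Assoc.* 86.

Hanneke, S. and Kpotufe, S. (2022). A no-free-lunch theorem for multitask learning. *Ann. Statist.* 50.

Hansen, B. E. (2016). Efficient shrinkage in parametric models. *J. Econometrics* 190.

Hodges, J. L. and Lehmann, E. L. (1952). The use of previous experience in reaching statistical decisions. *Ann. Math. Statist.* 23.

Komaki, F. (2001). A shrinkage predictive distribution for multivariate normal observables. *Biometrika* 88.

Maruyama, Y. (1998). A unified and broadened class of admissible minimax estimators of a multivariate normal mean. *J. Multivariate Anal.* 64.

Maruyama, Y. and Matsuda, T. (2023). Minimaxity under half-Cauchy type priors. arXiv:2308.09339.

Maruyama, Y. and Matsuda, T. (2024). Minimaxity under the half-Cauchy prior. arXiv:2406.08892.

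Saulis, L. and Statulevičius, V. A. (1991). *Limit Theorems for Large Deviations*. Kluwer.

Stein, C. (1956). Inadmissibility of the usual estimator for the mean of a multivariate normal distribution. *Proc. Third Berkeley Symp.*, Vol. I.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

Wu, X., Manton, J. H., Aickelin, U. and Zhu, J. (2021). A Bayesian approach to (online) transfer learning: theory and algorithms. arXiv:2109.01377.

Zhang, X., Blanchet, J., Ghosh, S. and Squillante, M. S. (2022). A class of geometric structures in transfer learning: minimax bounds and optimality. arXiv:2202.11685.
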